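\documentclass[11pt,a4paper]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bx}{\mathbf{x}}

\title{Exact Approximation Thresholds for $\gamma$-Weakly Submodular Maximization: Partition Matroids and Welfare}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The submodularity ratio $\gamma$ measures how closely a monotone set function obeys diminishing returns. For every $\gamma\in(0,1)$, we determine the best approximation factor for two basic problems. Under a partition or transversal matroid the factor is $1-e^{-\gamma t_\gamma}$, where $t_\gamma$ solves $t-(1-\gamma)te^{-t}=\gamma$. A polynomial-time algorithm comes arbitrarily close to it, and exceeding it requires exponentially many value queries. These constraints are therefore strictly harder than a cardinality constraint for every $\gamma<1$. For welfare maximization the factor is $1-e^{-\gamma}$, and exceeding it requires exponential communication. Since submodular bidders admit a factor above $1-1/e$, the communication threshold is discontinuous at $\gamma=1$.
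\end{abstract}

\section{Introduction}

Objectives in feature selection and sparse regression often satisfy diminishing returns only approximately~\cite{DK,EKDN}. The usual measure is the submodularity ratio of Das and Kempe: the individual gains of a group of elements must add up to at least $\gamma$ times their joint gain. The central question is how the best achievable approximation depends on $\gamma$.

Jadav, Singh and Aggarwal~\cite{JSA} study a continuous version of this question. They seek guarantees for $\gamma$-weakly DR-submodular functions that vary smoothly with $\gamma$ and meet the best known bound at $\gamma=1$. Their definition compares marginal gains at points $\bx\le\mathbf y$. Taking $\bx=\mathbf y$ shows that for $\gamma<1$ every such function is monotone, so the known factor $1-e^{-\gamma}$ applies to the continuous problem~\cite{PQA}. We therefore consider monotone functions. We assume only the submodularity ratio, which is the discrete form of the gradient inequality in~\cite[Lemma~2.2(1)]{JSA}.

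For discrete problems the answer has been much less clear. Under a cardinality constraint, $1-e^{-\gamma}$ is optimal~\cite{DK,HFWK}. Under a matroid, rounding can lose value when $\gamma<1$, because elements that may not be chosen together can be complements. The size of this loss has been open since the work of Chen, Feldman and Karbasi~\cite{CFK}, even for partition matroids. We determine it for partition matroids. We also show, for welfare maximization, that a threshold need not approach its submodular value as $\gamma\to1$.

The proofs rest on three ideas.
\begin{itemize}
\item We let a Poisson number of elements accumulate in each part and resolve all of its conflicts at once. The factor $1/\gamma$ is then paid at most once per element, and never for an element that is alone in its part.
\item Weak submodularity survives taking a smoothed minimum of functions. This lets us combine several functions, each of which needs to satisfy the defining inequality only where it is smallest.
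\item For welfare, each bidder takes such a minimum over many reweightings of the items. A Nash equilibrium of an auxiliary game supplies reweightings under which almost no bidder benefits from her private information.
\end{itemize}

\subsection{Our Contribution}

For $\gamma\in(0,1]$, let $t_\gamma\in(0,1]$ be the unique solution of
\begin{equation}\label{eq:t}
t-(1-\gamma)\,te^{-t}=\gamma,
\qquad\text{and put}\qquad
\rho(\gamma):=1-e^{-\gamma t_\gamma}.
\end{equation}
\begin{itemize}
\item \textbf{Partition matroids (Theorem~\ref{thm:main}).} For every $\gamma\in(0,1)$, the optimal factor with polynomially many value queries is $\rho(\gamma)$. The same holds for transversal matroids. We have $\rho(\gamma)<1-e^{-\gamma}$ for all $\gamma<1$. Moreover, $\rho(\gamma)\to1-1/e$ as $\gamma\to1$, and $\rho(\gamma)\sim\gamma^{3/2}$ as $\gamma\to0$.
\item \textbf{Welfare (Theorem~\ref{thm:welfare}).} For every $\gamma\in(0,1)$, the optimal factor is $1-e^{-\gamma}$, even with polynomial communication and unlimited computation. This stays below $0.6322$, whereas $0.64443$ is achievable at $\gamma=1$~\cite{WL}.
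\end{itemize}
The hardness bound $\rho(\gamma)$ also applies to general matroids. Our matching algorithm does not, and the exact factor for general matroids remains open. Table~\ref{tab} gives numerical values.

\begin{table}[t]
\centering
\begin{tabular}{@{}rrrrr@{}}
\toprule
$\gamma$ & $t_\gamma$ & algorithm of \cite{Fu} & $\rho(\gamma)$ & hardness of \cite{HFWK}\\
\midrule
0.10 & 0.300 & 0.016 & \textbf{0.030} & 0.095\\
0.25 & 0.470 & 0.078 & \textbf{0.111} & 0.221\\
0.50 & 0.672 & 0.240 & \textbf{0.285} & 0.393\\
0.75 & 0.841 & 0.437 & \textbf{0.468} & 0.528\\
0.90 & 0.937 & 0.556 & \textbf{0.570} & 0.593\\
\bottomrule
\end{tabular}
\caption{The optimal factor $\rho(\gamma)$ for partition matroids, between the earlier bounds.}
\label{tab}
\end{table}

\subsection{Related Work}

For monotone submodular functions under a matroid, the optimal factor is $1-1/e$~\cite{CCPV,NW}. Without monotonicity, the factor $0.401$ of~\cite{BF} was recently improved to $2\sqrt3-3$~\cite{AD}, and the optimal constant was then characterized variationally~\cite{CGLSZ}.

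For $\gamma<1$, Chen, Feldman and Karbasi~\cite{CFK} obtained $(1+1/\gamma)^{-2}$ for all matroids. Thiery and Ward~\cite{TW} obtained better bounds under an additional upper submodularity ratio. Ward and Feldman~\cite{WF} showed that the standard greedy algorithm gives no constant factor. The closest work is by Fu, Qiao, Tao, Wan and Zhang~\cite{Fu}, whose Poisson exchange algorithm approaches $1-(\gamma/(2-\gamma))^{\gamma^2/(2(1-\gamma))}$ for all matroids. Our greedy phase is a standard form of measured continuous greedy~\cite{FNS}. Our query lower bound hides the optimum by a slowly varying interpolation, following Vondr\'ak~\cite{V13}.

For submodular welfare, $1-1/e$ is optimal with value queries~\cite{V08,MSV}. Feige and Vondr\'ak~\cite{FV} exceeded it with demand queries, and Wu and Liu~\cite{WL} reached $0.64443$. Dobzinski and Vondr\'ak~\cite{DV} proved a communication bound of $1-1/(2e)$ using valuations with exponentially many peaks. We adopt their use of peaks and of set disjointness.

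\section{Preliminaries and Notation}\label{sec:prelim}

Let $N$ be a ground set of size $n$. Write $f(B\mid A)=f(A\cup B)-f(A)$ and $a_+=\max\{a,0\}$. A function is \emph{normalized} if $f(\varnothing)=0$. We call $f:2^N\to\mathbb R_{\ge0}$ \emph{$\gamma$-weakly submodular} if it is monotone and
\begin{equation}\label{eq:weak}
f(B\mid A)\le\frac1\gamma\sum_{e\in B}f(e\mid A)\qquad\text{for all disjoint }A,B\subseteq N.
\end{equation}

A \emph{transversal matroid} is given by nonempty \emph{slots} $N_1,\dots,N_k$ whose union is $N$. A set is independent if its elements can be assigned to distinct slots containing them. Choosing one element from every slot, with repetitions allowed, always gives an independent set. A \emph{partition matroid} is the special case in which each part is repeated as a slot as often as its capacity. We write $\OPT$ for the optimal value.

The next lemma is proved in Appendix~\ref{app:closure}.

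\begin{lemma}\label{lem:closure}
Let $\gamma\in(0,1)$.
\begin{enumerate}
\item Let $c>0$. If $f\ge0$ is monotone and satisfies \eqref{eq:weak} whenever $f(A)<c$, then $\min\{f,c\}$ is $\gamma$-weakly submodular.
\item Let $\kappa\ge0$ and let $g$ be normalized. Suppose that $g(e\mid A)\ge-\kappa$ and $g(B\mid A)\le\gamma^{-1}\sum_{e\in B}g(e\mid A)+\kappa|B|$ always hold. Then $g(S)+a|S|$ is $\gamma$-weakly submodular for every $a\ge\kappa/(1-\gamma)$.
\item Let $f_1,\dots,f_J$ be normalized and $\gamma$-weakly submodular, with single-element marginals at most $\Delta$. If $0<M<1/\Delta$, then
$g=-M^{-1}\ln\bigl(J^{-1}\sum_je^{-Mf_j}\bigr)$
is normalized and $(1-M\Delta)\gamma$-weakly submodular, and $0\le g-\min_jf_j\le(\ln J)/M$.
\end{enumerate}
\end{lemma}

\section{Supporting Results}

Our first lemma explains equation~\eqref{eq:t}: one draw from any distribution is worth at least as much as a Poisson number of draws with mean $t_\gamma$.

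\begin{lemma}\label{lem:round}
Let $f$ be $\gamma$-weakly submodular, $A\subseteq N$, and $\nu$ a distribution on $N$. Let $Z$ be the set of elements seen in $\mathrm{Poisson}(t_\gamma)$ independent draws from $\nu$. Then $\E f(Z\mid A)\le\E_{e\sim\nu}f(e\mid A)$.
\end{lemma}

\begin{proof}
Put $a=\E_{e\sim\nu}f(e\mid A)$ and $t=t_\gamma$. One draw gains $a$ in expectation. By \eqref{eq:weak} and monotonicity, $j\ge2$ draws gain at most $ja/\gamma$. Hence
\[
\E f(Z\mid A)\le\Bigl(te^{-t}+\frac{t-te^{-t}}\gamma\Bigr)a=a.\qedhere
\]
\end{proof}

The lower bound depends on one scalar inequality, proved in Appendix~\ref{app:scalar}.

\begin{lemma}\label{lem:scalar}
Let $t,\xi\in[0,1]$ and $v\in[0,1)$. Put $p=e^{-t}$, $\psi=tp$, $b=1-v(p-\psi)$, $m=(\xi-1+\psi)_+$ and $X=\xi\psi-m$. Then $0\le X\le\xi$ and
\begin{equation}\label{eq:scalar}
\bigl((1-\xi)e^{vX}\bigr)^{1-v}\ \ge\ 1-\frac{\xi-v\min\{\xi,p\}+vm}{b}.
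\end{equation}
\end{lemma}

Now let $N$ consist of $k$ disjoint parts of capacity one. A \emph{state} is a pair $(D,H)$ of disjoint sets with $H$ independent. Elements of $D$ are \emph{plain}, and elements of $H$ are \emph{marked}. The marked elements will be those of a hidden optimum. For a function $G$ on states, let $G_e^{\rm p}(D,H)$ and $G_e^{\rm m}(D,H)$ be the gains from adding $e$ as a plain and as a marked element.

\begin{lemma}\label{lem:G}
Fix $\gamma,\eps,\kappa\in(0,1)$. There is $L\ge1$ such that, for all sufficiently large $k$ and all part sizes, some function $G\ge0$ on states has the following properties.
\begin{enumerate}
\item $G(\varnothing,\varnothing)=0$. If $|H|=k$, then $G(\varnothing,H)\ge1-\eps$. If $D$ is independent, then $G(D,\varnothing)\le\rho(\gamma)+\eps$.
\item Every gain $G^{\rm p}_e$ or $G^{\rm m}_e$ lies in $[-\kappa/k,L/k]$.
\item If adding new plain elements $B$ and new marked elements $C$ to $(D,H)$ gives a state, then
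\begin{equation}\label{eq:G}
G(D\cup B,H\cup C)-G(D,H)\le\frac1\gamma\Bigl(\sum_{e\in B}G_e^{\rm p}(D,H)+\sum_{e\in C}G_e^{\rm m}(D,H)\Bigr)+\kappa\frac{|B|+|C|}k.
\end{equation}
\item If $H=\varnothing$, then \eqref{eq:G} also holds with $G_e^{\rm m}$ replaced by $G_e^{\rm p}$.
\end{enumerate}
\end{lemma}

The last property allows marked elements to look plain until many have been collected. The proof is in Appendix~\ref{app:G}.

\section{Main Algorithm and Results}

\subsection{Main Algorithm}

For $\bx\in\mathbb R_{\ge0}^N$, let $R(\bx)$ contain each element $j$ independently with probability $1-e^{-x_j}$. Equivalently, $R(\bx)$ is the support of a Poisson sample of intensity $\bx$. Put $V(\bx)=\E f(R(\bx))$ and $V_e(\bx)=\E f(e\mid R(\bx))$.

\begin{algorithm}[H]
\caption{Poisson Greedy$(f,N_1,\dots,N_k,\gamma,t,\eps)$}\label{alg}
\begin{algorithmic}[1]
\State $T\gets\lceil k/\eps\rceil$, $\delta\gets t/T$, and $\bx^i\gets\mathbf0$ for every slot $i$
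\For{$T$ rounds}
\State Estimate $V_e(\sum_i\bx^i)$ for all $e\in N$ by sampling
\State For every $i$, add $\delta$ to $\bx^i$ at an element $e_i\in N_i$ of largest estimate
\EndFor
\State \Return the set obtained by drawing one element from each distribution $\bx^i/t$ independently
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:greedy}
Let $t\in(0,1]$. With $\mathrm{poly}(n,k,1/\gamma,1/\eps)$ samples, the final vector $\bx=\sum_i\bx^i$ satisfies $\E V(\bx)\ge(1-e^{-\gamma t}-3\eps)\OPT$.
\end{lemma}

\begin{proof}
By \eqref{eq:weak}, $f(N)\le(1+n/\gamma)\OPT$. By Hoeffding's inequality, polynomially many samples make all estimates accurate to $\eps\gamma\OPT/(2k)$ with probability at least $1-\eps$. Assume that this happens.

An optimal set $O$ can be assigned to distinct slots. In each round, therefore,
\[
\sum_iV_{e_i}(\bx)\ge\sum_{e\in O}V_e(\bx)-\eps\gamma\OPT\ge\gamma\bigl((1-\eps)\OPT-V(\bx)\bigr).
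\]
The round adds an independent Poisson sample of total intensity $\delta k$. For each $i$, this sample is a single point from slot $i$ with probability $\delta e^{-\delta k}\ge\delta e^{-\eps}$. By monotonicity, $V$ grows by at least $\delta e^{-\eps}\sum_iV_{e_i}(\bx)$. After $T$ rounds,
\[
V(\bx)\ge(1-\eps)\bigl(1-\exp(-\gamma te^{-\eps})\bigr)\OPT\ge(1-e^{-\gamma t}-2\eps)\OPT.
\]
The failure event costs at most $\eps\OPT$ more.
\end{proof}

\subsection{The Main Result}

\begin{theorem}\label{thm:main}
Fix $\gamma\in(0,1)$ and $\eps>0$.
\begin{enumerate}
\item For a $\gamma$-weakly submodular function and a transversal matroid given by its slots, a polynomial-time algorithm finds an independent set of expected value at least $(\rho(\gamma)-\eps)\OPT$.
\item Every randomized algorithm that guarantees expected value $(\rho(\gamma)+\eps)\OPT$ makes $2^{\Omega(n)}$ value queries in the worst case. This holds even for normalized functions and a known partition matroid with unit capacities.
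\end{enumerate}
\end{theorem}

\begin{proof}
It suffices to prove both parts with $O(\eps)$ in place of $\eps$.

(1) Run Algorithm~\ref{alg} with $t=t_\gamma$, and condition on the vectors $\bx^i$. The set $R(\bx)$ is distributed as a union of $k$ independent sets. The $i$-th consists of $\mathrm{Poisson}(t_\gamma)$ draws from $\bx^i/t_\gamma$. Replace these sets one at a time by a single draw. By Lemma~\ref{lem:round}, applied conditionally on the other sets, the expected value never decreases. The end result has the distribution of the output. Now apply Lemma~\ref{lem:greedy}.

(2) \emph{Construction.} Take $G$ and $L$ from Lemma~\ref{lem:G} with $\kappa=(1-\gamma)\eps/2$. Put
\[
\eta=\frac{\gamma\kappa}{6L},\qquad\delta=e^{-1/\eta},\qquad\theta(c)=(1+\eta\ln c)_+\quad(0\le c\le1).
\]
The function $\theta$ vanishes on $[0,\delta]$, is nondecreasing and $(\eta/\delta)$-Lipschitz, and has $\theta(1)=1$. It also satisfies
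\begin{equation}\label{eq:theta}
c\,\bigl(\theta(c')-\theta(c)\bigr)\le\eta(c'-c)\qquad(c\le c').
\end{equation}
Take a large number $k\ge1/\delta$ of parts, each of size $\lceil2/(\eps\delta)\rceil$. Let $O$ contain one uniformly random element of each part. For $S\subseteq N$, let $c_S=|S\cap O|/k$ and $\theta_S=\theta(c_S)$, and define
\begin{gather*}
G_0(S)=G(S,\varnothing),\qquad G_O(S)=G(S\setminus O,S\cap O),\\
g(S)=(1-\theta_S)G_0(S)+\theta_SG_O(S),\qquad f_O(S)=\min\{1,\ g(S)+\eps|S|/k\}.
\end{gather*}

\emph{Weak submodularity.} By Lemma~\ref{lem:G}(2), changing one element from marked to plain changes $G$ by at most $2L/k$. Thus $|G_O(S)-G_0(S)|\le2Lc_S$. For $e\notin A$, \eqref{eq:theta} and the Lipschitz bound give
\begin{equation}\label{eq:marg}
\bigl|g(e\mid A)-(1-\theta_A)G_0(e\mid A)-\theta_AG_O(e\mid A)\bigr|
\le2L\Bigl(c_A+\frac1k\Bigr)(\theta_{A\cup\{e\}}-\theta_A)\le\frac{4L\eta}k.
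\end{equation}
For disjoint $A,B$ and $S=A\cup B$, we have the identity
\[
g(B\mid A)=(1-\theta_S)G_0(B\mid A)+\theta_AG_O(B\mid A)+(\theta_S-\theta_A)\bigl(G_O(S)-G_0(A)\bigr).
\]
Bound the first two terms by Lemma~\ref{lem:G}(3). In the third, unmark the elements of $A\cap O$ and use Lemma~\ref{lem:G}(4):
\[
G_O(S)-G_0(A)\le2Lc_A+\frac1\gamma\sum_{e\in B}G_0(e\mid A)+\kappa\frac{|B|}k.
\]
By \eqref{eq:theta}, $(\theta_S-\theta_A)c_A\le\eta|B|/k$. Combining these bounds with \eqref{eq:marg} yields
\[
g(B\mid A)\le\frac1\gamma\sum_{e\in B}g(e\mid A)+\Bigl(\kappa+2L\eta+\frac{4L\eta}\gamma\Bigr)\frac{|B|}k
\le\frac1\gamma\sum_{e\in B}g(e\mid A)+2\kappa\frac{|B|}k.
\]
Also $g(e\mid A)\ge-2\kappa/k$ by \eqref{eq:marg}. Parts (2) and (1) of Lemma~\ref{lem:closure} now show that $f_O$ is $\gamma$-weakly submodular. It is normalized, and $f_O(O)\ge1-\eps$.

\emph{Indistinguishability.} The function $f_0(S)=\min\{1,G_0(S)+\eps|S|/k\}$ does not depend on $O$. It is at most $\rho(\gamma)+2\eps$ on independent sets. Fix a set $S$. If $|S|\ge k/\eps$, then $f_O(S)=f_0(S)=1$. Otherwise $|S\cap O|$ is a sum of $k$ independent indicators with total mean at most $\delta k/2$, and so
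\[
\Pr[f_O(S)\ne f_0(S)]\le\Pr[c_S>\delta]\le e^{-\delta^2k/2}.
\]
Fix the random bits of an algorithm making at most $q$ queries, and follow its run on $f_0$ for at most $q$ queries. Take a union bound over these queries and the output. The expected value on $f_O$ is then at most $\rho(\gamma)+2\eps+(q+1)e^{-\delta^2k/2}$. Since $n=\Theta(k)$, the claim follows.
\end{proof}

\subsection{Welfare Maximization}

Here $m$ items are divided into disjoint bundles $S_1,\dots,S_k$ so as to maximize $\sum_if_i(S_i)$. Bidder $i$ alone knows her normalized valuation $f_i$, and the bidders communicate on a shared blackboard.

\begin{theorem}\label{thm:welfare}
Fix $\gamma\in(0,1)$ and $\eps>0$, and let the valuations be $\gamma$-weakly submodular.
\begin{enumerate}
\item Expected welfare $(1-e^{-\gamma}-\eps)\OPT$ is achievable in polynomial time with value queries.
\item For some fixed number $k=k(\gamma,\eps)$ of bidders, every randomized protocol that guarantees expected welfare $(1-e^{-\gamma}+\eps)\OPT$ communicates $2^{\Omega(m)}$ bits in the worst case.
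\end{enumerate}
\end{theorem}

\begin{proof}
For (1), use bidder--item pairs as the ground set, with one slot per item. The welfare function is $\gamma$-weakly submodular. Run Algorithm~\ref{alg} with $t=1$. Bidder $i$ receives each item $j$ independently with probability $x_{ij}\ge1-e^{-x_{ij}}$. By monotonicity the expected welfare is at least $V(\bx)$, and Lemma~\ref{lem:greedy} applies. Part (2) is proved in Appendix~\ref{app:welfare}.
\end{proof}

\section{Conclusion}

For every $\gamma<1$, the optimal factor is $\rho(\gamma)$ under partition and transversal matroids, and $1-e^{-\gamma}$ for welfare. The first threshold is continuous at $\gamma=1$. The second, in the communication model, is not. Our rounding requires that every choice of one element per slot be feasible. Whether $\rho(\gamma)$ is attainable for all matroids is the main remaining question.

\appendix

\section{Proof of Lemma~\ref{lem:closure}}\label{app:closure}

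(1) If $f(A)\ge c$, all truncated gains vanish. If some single $e\in B$ raises the value to $c$, its truncated gain equals that of $B$. Otherwise truncation leaves the individual gains unchanged and can only lower the joint gain.

(2) Monotonicity follows from $a\ge\kappa$, and \eqref{eq:weak} follows from $\kappa+a\le a/\gamma$.

(3) Fix $A$, and draw $j$ with probability proportional to $e^{-Mf_j(A)}$. By Jensen's inequality,
\[
g(B\mid A)=-M^{-1}\ln\E e^{-Mf_j(B\mid A)}\le\E f_j(B\mid A).
\]
Using $-\ln x\ge1-x$ and $1-e^{-x}\ge x-x^2$, we also get $g(e\mid A)\ge(1-M\Delta)\E f_j(e\mid A)$. Together these give the ratio. The other claims are immediate from the definition. \qed

\section{Proof of Lemma~\ref{lem:scalar}}\label{app:scalar}

We have $X=\min\{\xi\psi,(1-\xi)(1-\psi)\}\in[0,\xi]$. If $t=0$ or $v=0$, the right side of \eqref{eq:scalar} is $1-\xi$ and the claim is clear. Assume $t,v>0$ and put $\beta=p-\psi$. Note that $p\le1-\psi$.

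On $[0,1-\psi]$ the left side is concave in $\xi$, because $(1-\xi)e^{v\psi\xi}$ is concave. The right side is affine on $[0,p]$ and on $[p,1-\psi]$, and equality holds at $\xi=0$. On $[1-\psi,1]$, put $\zeta=1-\xi$. There the right side is $(1+v)\zeta/b$. The left side divided by $\zeta$ is $\zeta^{-v}e^{v(1-v)(1-\psi)\zeta}$, which is nonincreasing in $\zeta$. It therefore suffices to check two points.

\paragraph{The point $\xi=p$.} After taking logarithms, the claim is
\[
R(v):=\int_0^p\frac{dx}{1-x+v(x-\beta)}\ \ge\ -\ln(1-p)-vp\psi.
\]
The function $R$ is convex, with $R(0)=-\ln(1-p)$ and $R'(0)=-\ln(1-p)-p-p\psi/(1-p)$. So it is enough to show $R'(0)\ge-p\psi$, that is,
\[
\frac{-\ln(1-p)-p}{p^2}\ge\frac\psi{1-p}.
\]
The right side equals $\sqrt p\,t/(2\sinh(t/2))$, which is at most $\sqrt p\le\frac13+\frac{3p}4$. The left side is at least $\frac12+\frac p3+\frac{p^2}4+\frac{p^3}5$. The difference between these two bounds is
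\[
\tfrac14\bigl(p-\tfrac23\bigr)(p-1)+\tfrac15p^3\ge-\tfrac1{144}+\tfrac15e^{-3}>0.
\]

\paragraph{The point $\xi=1-\psi$.} Now the claim is
\[
-\ln\psi+(1-v)\psi(1-\psi)\ \ge\ \int_{-\beta}^1\frac{dx}{1+vx}.
\]
The left side is affine in $v$ and the right side is convex, so we check $v=1$ and $v=0$. At $v=1$ the claim reads $1-\beta\ge2\psi$, which is $p\le1-\psi$. At $v=0$ it reads $t-1-\ln t\ge e^{-t}(1-2t+t\psi)$. Since $\psi\le3/8$, it suffices to prove
\[
t-1-\ln t\ge e^{-t}(1-13t/8).
\]
For $t\ge8/13$ the right side is nonpositive. For $1/3\le t\le8/13$, the tangent of the left side at $1/2$ gives
\[
t-1-\ln t\ge\ln2-t\ge\tfrac34(1-13t/8),
\]
and $e^{-t}\le3/4$. For $t\le1/3$, the tangent at $1/e$ gives
\[
t-1-\ln t\ge1-(e-1)t\ge\frac{1-13t/8}{1+t},
\]
and $e^{-t}\le1/(1+t)$. \qed

\section{Proof of Lemma~\ref{lem:G}}\label{app:G}

\paragraph{Construction.} Put $u=1-\gamma$. Let $\psi(t)=te^{-t}$ for $0\le t\le1$ and $\psi(t)=1/e$ for $t\ge1$. This function is concave and nondecreasing, and its derivative is Lipschitz and at most $1$.

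Call a part \emph{empty} if it contains no element of $D\cup H$. Call it \emph{single} if it contains exactly one plain element and no marked one. Let $q$ and $z$ be the fractions of empty and single parts, and put
\[
s=|D|/k,\qquad r=1-|H|/k,\qquad I=s-uz\ge0.
\]
Define $\tau\ge0$ by
\begin{equation}\label{eq:tau}
\tau-ur\psi(\tau)=I.
\end{equation}
The left side vanishes at $0$ and has derivative $b:=1-ur\psi'(\tau)\in[\gamma,1]$, so $\tau$ is well defined. For a large constant $M$, set
\[
W_1=re^{-\tau},\quad W_2=re^{-s},\quad W_3=q,\quad W_4=\eps^{1/\gamma},\qquad
Q=\Bigl(\sum_{j=1}^4W_j^M\Bigr)^{\gamma/M},
\]
and let $G=(3+W_4^M)^{\gamma/M}-Q$. Since every $W_j\le1$, we have $G\ge0$. The term $W_1$ produces the threshold. The terms $W_2$ and $W_3$ ensure that $W_1$ dominates only when many parts are single and few are empty.

\paragraph{Property 1.} Take $M$ with $4^{\gamma/M}\le1+\eps$. Clearly $G(\varnothing,\varnothing)=0$. If $|H|=k$, then $Q=\eps$. If $H=\varnothing$ and $D$ is independent, then $r=1$ and $I=\gamma s\le\gamma$. In that case \eqref{eq:t} gives $\tau\le t_\gamma$, so $Q\ge e^{-\gamma t_\gamma}$.

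\paragraph{Property 2.} Regard $Q$ as a function of $(I,r,s,q)$ with $I,s\ge0$ and $r,q\in[0,1]$. Its gradient is bounded and Lipschitz, because $b\ge\gamma$ and $W_4>0$. One new element changes each of these variables by at most $2/k$. Hence all gains are $O(1/k)$ and equal their linear approximations up to $O(1/k^2)$. The constants depend only on $\gamma,\eps,M$.

Abbreviate $v=ur$, $\psi=\psi(\tau)$ and $p=e^{-\min\{\tau,1\}}$, so that $b=1-v(p-\psi)$. For a new element $e$, let $\chi_0(e)$ and $\chi_1(e)$ indicate that its part is empty and single, respectively. By \eqref{eq:tau}, the linearized change of $W_j$ is $-W_j\ell_j(e)$, where $\ell_4=0$ and
\[
\begin{array}{c|ccc}
&k\ell_1&k\ell_2&k\ell_3\\\hline
\text{plain}&(1-u\chi_0+u\chi_1)/b&1&\chi_0/q\\[2pt]
\text{marked}&(1-vp+v\chi_1)/(rb)&1/r&\chi_0/q.
\end{array}
\]
Indices with $W_j=0$ are omitted from now on. With $w_j=W_j^M/\sum_iW_i^M$, the gain of $e$ is
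\begin{equation}\label{eq:gain}
\gamma Q\sum_jw_j\ell_j(e)+O(1/k^2).
\end{equation}
All $\ell_j$ are nonnegative, so Property 2 holds for large $k$.

\paragraph{Properties 3 and 4.} We prove these together. Let $d_j=\sum_{e\in B\cup C}\ell_j(e)$. For $e\in B$ use the plain row. For $e\in C$ use the marked row in Property 3 and the plain row in Property 4. A tilde denotes a value at the new state $(D\cup B,H\cup C)$. By the power mean inequality,
\begin{equation}\label{eq:power}
\widetilde Q/Q\ge\sum_jw_j(\widetilde W_j/W_j)^\gamma.
\end{equation}
If $r=0$, then $\widetilde Q=Q$ and all gains vanish. Assume $r>0$ and put $\xi=|C|/(kr)$, so that $\tilde r=(1-\xi)r$.

We have $\widetilde W_2/W_2=(1-\xi)e^{-|B|/k}\ge1-d_2$. A union bound over the empty parts gives $\widetilde W_3/W_3\ge1-d_3$. These ratios lie in $[0,1]$, so
\begin{equation}\label{eq:easy}
(\widetilde W_j/W_j)^\gamma\ge1-d_j\qquad(j=2,3,4).
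\end{equation}

For $j=1$, put $d_B=\sum_{e\in B}\ell_1(e)$ and $\xi_1=\sum_{e\in C}\chi_1(e)/(kr)$. In Property 3 put $\xi_0=p\xi$. In Property 4, where $r=1$, put $\xi_0=\sum_{e\in C}\chi_0(e)/k$. In both cases
\[
d_1=d_B+(\xi-v\xi_0+v\xi_1)/b.
\]
The fraction $z$ can fall only when a single part receives an element. Since $1+u\chi_1\le(1-u\chi_0+u\chi_1)/\gamma$,
\[
\widetilde I-I\le\frac1k\sum_{e\in B}(1+u\chi_1(e))+v\xi_1\le\frac{b\,d_B}\gamma+v\xi_1.
\]
The convex function $t\mapsto t-u\tilde r\psi(t)$ takes the value $I+v\xi\psi$ at $\tau$, with some slope $b_*\in[b,1]$. Therefore
\begin{equation}\label{eq:step}
b_*(\tilde\tau-\tau)\le b\,d_B/\gamma+v(\xi_1-\xi\psi).
\end{equation}
Take $m$ and $X$ from Lemma~\ref{lem:scalar} with $t=\min\{\tau,1\}$, and write the right side of \eqref{eq:scalar} as $1-d_*$. Put
\[
y=(\xi_1-m)_+,\qquad\sigma_1=(m-\xi_1)_+,\qquad\sigma_0=(\xi_0-p)_+.
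\]
Since $\xi_1-\xi\psi\le y-X$, inequality \eqref{eq:step} gives $\tilde\tau-\tau\le d_B/\gamma+vy/b-vX$. Moreover,
\[
d_1\ge d_B+d_*+v(y-\sigma_0-\sigma_1)/b.
\]
Now apply Lemma~\ref{lem:scalar}, using $\gamma\le1-v$ and $(1-\xi)e^{vX}\le1$:
\begin{equation}\label{eq:hard}
(\widetilde W_1/W_1)^\gamma\ge\bigl((1-\xi)e^{vX}\bigr)^\gamma e^{-d_B-vy/b}
\ge1-d_*-d_B-\frac{vy}b\ge1-d_1-\frac{v(\sigma_0+\sigma_1)}\gamma.
\end{equation}

It remains to bound the last term after weighting by $w_1$. Let $x=W_1/\max_jW_j$. If $\sigma_0>0$, we are in Property 4, where $\xi_0\le W_3$ and $p\ge W_1$. Hence $\sigma_0\le1-x\le\ln(1/x)$. Next, the elements of $C$ lie in distinct unmarked parts, so $\xi_1\ge\xi-1+z/r$. By \eqref{eq:tau},
\[
v\sigma_1\le u(r\psi-z)_+=(\tau-s)_+\le\ln(1/x).
\]
Both $\sigma_0$ and $\sigma_1$ vanish unless $\xi>1/e$. Finally, $w_1\le x^M$ and $r\ge W_1\ge xW_4$. Consequently
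\[
w_1\frac{v(\sigma_0+\sigma_1)}\gamma\le\frac{2e\xi}\gamma\,x^M\ln\frac1x
\le\frac{2e\,|C|}{\gamma W_4k}\,x^{M-1}\ln\frac1x\le\frac{2}{\gamma W_4(M-1)}\cdot\frac{|C|}k.
\]
Choose $M$ so that the last coefficient is at most $\kappa/4$. As $Q\le2$, inequalities \eqref{eq:power}, \eqref{eq:easy} and \eqref{eq:hard} give
\[
Q-\widetilde Q\le Q\sum_jw_jd_j+\frac{\kappa|C|}{2k}.
\]
Comparing with \eqref{eq:gain} proves both properties for large $k$. \qed

\section{Proof of Theorem~\ref{thm:welfare}(2)}\label{app:welfare}

We reduce from multiparty disjointness. Each of $k$ players holds a set $X_i\subseteq[K]$, and the sets either are pairwise disjoint or share an index. For fixed $k$, deciding which with bounded error requires $\Omega(K)$ bits of blackboard communication~\cite{BJKS}.

\paragraph{Parameters.} Let $\eps$ be small, and fix $\gamma<\gamma_2<\gamma_1<\min\{1,\gamma+\eps\}$. Choose $\delta>0$ with $(2\delta)^{\gamma_1}\le\eps$. Put $Z=\ln(1/\eps)/\gamma_1$ and $J=\lceil(Z+3)/\delta\rceil$. Take $k$ so large that
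\[
k\ge J^2,\qquad k\ge\frac2{\eps\delta},\qquad\frac{8J^2}{\delta^2k}\le\frac1{\gamma_1}-1.
\]
Put $\zeta=\eps/(8k)$, $\eta=\min\{\delta/2,\zeta^2/16\}$ and $R=\lceil(64k/\zeta^2+4)/\zeta^2\rceil$. Finally, let $m$ be large and $K=\lfloor2^{cm}\rfloor$ for a sufficiently small constant $c>0$.

Fix labelings $\pi_1,\dots,\pi_K:[m]\to[k]$ with the following property. For any $j\le k+1$ of them, each pattern of labels occurs on a fraction $(1\pm\eta)k^{-j}$ of the items. Random labelings have this property by the Chernoff and union bounds. Let $P_i^l=\pi_l^{-1}(i)$, and define functions on items by $h_{i,l}=k\mathbf1_{P_i^l}$ and $h_{i,\perp}=1$. Below, $\E_e$ denotes the average over items.

\paragraph{Valuations.} A \emph{cell} for bidder $i$ is a product $\prod_{j\ne i}h_{j,l_j}$ whose indices other than $\perp$ are distinct and lie outside $X_i$. A \emph{weighting} is an average of $R$ cells. For a weighting $w$, put $\mu_w(S)=k\E_e[w\mathbf1_S]$. For distinct $l,l'\in X_i$,
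\begin{equation}\label{eq:overlap}
|\mu_w(P_i^l)-1|\le\eta,\qquad\mu_w(P_i^l\cap P_i^{l'})\le2/k.
\end{equation}
Let $\lambda(x)=-\ln(1-x)-x$ and $\phi(x)=\lambda((x-\delta)_+)$. On $[0,1+\eta]$, the function $\phi$ is convex and nondecreasing, and $\phi'$ is $(4/\delta^2)$-Lipschitz. Define
\[
T_w(S)=\mu_w(S)+\sum_{l\in X_i}\phi\bigl(\mu_w(S\cap P_i^l)\bigr),\qquad
f_w(S)=\min\{1-e^{-\gamma_1T_w(S)},\,1-\eps\}.
\]

We claim that $f_w$ is $\gamma_2$-weakly submodular, with marginals $O(1/m)$. By Lemma~\ref{lem:closure}(1), we may drop the truncation and consider only sets $A$ with $T_w(A)<Z$. Call $l\in X_i$ \emph{active} for $S$ if $\mu_w(S\cap P_i^l)>\delta$. A set with $\mu_w(S)\le Z+1$ has fewer than $J$ active indices, since otherwise \eqref{eq:overlap} would give $\mu_w(S)\ge J\delta-J^2/k>Z+1$.

Put $Q=e^{-\gamma_1T_w(A)}$, $c_l=\mu_w(A\cap P_i^l)$, and
\[
d_e=\mu_w(\{e\})\Bigl(1+\sum_{l\in X_i:\,e\in P_i^l}\phi'(c_l)\Bigr)=O(1/m).
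\]
The bound on active indices also shows that the gain of $e\notin A$ is $O(1/m)$. By convexity, this gain is at least $Q(1-e^{-\gamma_1d_e})\ge\gamma_2Qd_e$ for large $m$. It remains to show that a set $B$ disjoint from $A$ gains at most $Qd$, where $d=\sum_{e\in B}d_e$. This is trivial for $d\ge1$, so assume $d<1$.

Only the fewer than $J$ indices active for $A\cup B$ contribute. For such an $l$, let $x_l=\mu_w(B\cap P_i^l)\le d$. Let $y_l$ be the portion of this mass that lies in no other active set. Then $x_l-y_l\le2J/k$. The numbers $\xi_l=(1+\phi'(c_l))y_l$ sum to at most $d$, and
\[
\phi(c_l+y_l)-\phi(c_l)-\phi'(c_l)y_l\le\lambda(\xi_l).
\]
Indeed, equality holds if $c_l\ge\delta$, and otherwise the left side is at most $\lambda(y_l)$. Replacing $y_l$ by $x_l$ adds at most $(4/\delta^2)\,d\,(2J/k)$ to the left side. Since $\lambda$ is superadditive,
\[
T_w(B\mid A)\le d+\lambda(d)+\frac{8J^2}{\delta^2k}\,d\le\frac{-\ln(1-d)}{\gamma_1}.
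\]
So $B$ gains at most $Qd$, which proves the claim.

There are at most $(K+1)^{kR}$ weightings. Let $f_i$ be the smoothed minimum of the $f_w$ from Lemma~\ref{lem:closure}(3), with $M=kR\ln(K+1)/\eps$. Here $M\Delta=O(c)$, so $f_i$ is $\gamma$-weakly submodular for small $c$. It depends only on $X_i$, and $0\le f_i-\min_wf_w\le\eps$.

\paragraph{A common index.} If $l$ lies in every $X_i$, give $P_i^l$ to bidder $i$. For every $w$, \eqref{eq:overlap} gives $T_w(P_i^l)\ge\ln(1/(2\delta))$. The welfare is therefore at least $k(1-\eps)$.

\paragraph{Disjoint sets.} Fix any allocation $S_1,\dots,S_k$. Consider the finite game in which player $i$ chooses $l_i\in X_i\cup\{\perp\}$ and receives $\E_e[\mathbf1_{S_i}\prod_jh_{j,l_j}]$. The payoffs always sum to at most $1+\eta$. Take a mixed Nash equilibrium, with expected payoffs $a_i$.

Because the sets $X_j$ are disjoint, the other players' choices form a random cell $w$ for bidder $i$. Write $U_l(w)=\E_e[\mathbf1_{S_i}wh_{i,l}]$. The equilibrium condition says that $\E_wU_l(w)\le a_i$ for all $l\in X_i\cup\{\perp\}$. We turn this distribution into a weighting by sampling, in the spirit of~\cite{LMM}. The number of samples must be independent of $K$.

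For a fixed cell, the numbers $U_l(w)-U_\perp(w)$ lie in $[-2,2]$. Suppose that $j$ of them exceed $\zeta$ in absolute value. The functions $g_l=h_{i,l}-1$ satisfy $\E_e[wg_l^2]\le4k$, and $|\E_e[wg_lg_{l'}]|\le4\eta$ for $l\ne l'$. Summing the $j$ numbers with their signs and applying Cauchy--Schwarz gives
\[
j^2\zeta^2\le2(4kj+4\eta j^2),\qquad\text{so}\qquad j\le16k/\zeta^2.
\]
Form the vector consisting of $U_\perp(w)$ and these differences, with differences of absolute value at most $\zeta$ replaced by zero. Its squared norm is at most $64k/\zeta^2+4$. By the variance bound, some $R$ cells have an average vector within Euclidean distance $\zeta$ of the mean. Their average is a weighting $w_i$ with
\[
U_l(w_i)\le s_i:=a_i+4\zeta\qquad\text{for all }l\in X_i\cup\{\perp\}.
\]
Thus $\mu_{w_i}(S_i)\le ks_i$, and $\mu_{w_i}(S_i\cap P_i^l)\le s_i$ for all $l\in X_i$.

Since $\sum_is_i\le1+\eps$, at most $2/\delta\le\eps k$ bidders have $s_i>\delta$. Each of them has value at most $1$. Every other bidder has no active index under $w_i$, so $f_i(S_i)\le1-e^{-\gamma_1ks_i}+\eps$. By concavity, the welfare is at most
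\[
k\bigl(1-e^{-\gamma_1(1+\eps)}+2\eps\bigr)\le k(1-e^{-\gamma}+4\eps).
\]

A protocol with ratio $1-e^{-\gamma}+6\eps$ therefore decides disjointness. The bidders run it a constant number of times and announce their values to constant precision. It must use $\Omega(K)=2^{\Omega(m)}$ bits. Rescaling $\eps$ completes the proof. \qed

\end{document}
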